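\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\co}{\operatorname{co}}
\newcommand{\obl}{\mathrm{obl}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{A Complete Characterization of Learnability\\ for Adversarial Bandits With or Without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
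We study adversarial bandits with a known function class $\F$ under any known noise model, including the classical model without noise. \citet{HW26} treated the case in which the adversary may add arbitrary bounded noise. There, against oblivious and adaptive adversaries alike, $\F$ is learnable exactly when the generalized maximin volume of $\co(\F)$ is positive at every scale. We remove the assumption on the noise. We introduce the \emph{sequential maximin volume}, whose one-round case is their quantity, and prove that its oblivious and adaptive versions characterize learnability against the respective adversaries. For convex classes, we show that one round suffices even without noise, so their criterion holds unchanged. For general classes, no fixed number of rounds suffices, and the two adversaries differ: a countable noise-free class can be learnable against oblivious adversaries while adaptive adversaries force regret $T/2$. Our analysis also reduces their exponential bound on the distribution covering number to a nearly quadratic one.
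\end{abstract}

\noindent\textbf{Keywords:} Adversarial Bandits, Learnability, Noise-Free Feedback, Maximin Volume

\section{Introduction}

In the adversarial multi-armed bandit problem \citep{ACFS02}, a learner pulls one arm per round, sees only that arm's reward, and competes with the best fixed arm. When there are infinitely many arms, success depends on what is known about the reward functions. It also depends on the noise, since an exactly observed reward can carry an unbounded amount of information about the other arms.

We use the following formulation, which is that of \citet{FRSS22}. There is an arm space $\Pi$, an observation space $\mathcal O$, and a known reward map $r:\mathcal O\to[0,1]$. For ordinary bandits, the observation is the reward itself. A \emph{model} $M$ assigns to each arm $\pi$ a distribution $M(\pi)$ over $\mathcal O$, with mean reward $f^M(\pi)$. The learner knows a nonempty model class $\M$, whose function class is $\F=\{f^M:M\in\M\}$. In round $t$, the adversary picks $M_t\in\M$, and the learner then picks $\pi_t$ and observes $o_t\sim M_t(\pi_t)$. Writing $f_t=f^{M_t}$, the regret of an algorithm $A$ against a class $\mathfrak A$ of adversaries is
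\[
R_A(T)=\sup_{\mathrm{Adv}\in\mathfrak A}\E\Big[\sup_{\pi^*}\sum_{t=1}^T\big(f_t(\pi^*)-f_t(\pi_t)\big)\Big].
\]
We call $\M$ \emph{learnable} against $\mathfrak A$ if $\inf_A R_A(T)=o(T)$. In the \emph{noise-free} setting, $o_t=f_t(\pi_t)$. Our question is:
\begin{center}
\emph{Which classes are learnable when the noise model is arbitrary, or there is no noise at all?}
\end{center}

Earlier characterizations of bandit learnability rely on noise. For stochastic noisy bandits, \citet{HW25} use the generalized maximin volume
\[
\gamma_{\F,\alpha}=\sup_{p\in\Delta(\Pi)}\inf_{f\in\F}\PP_{\pi\sim p}\big(\sup f-f(\pi)\le\alpha\big),
\]
which extends a notion of \citet{HY23}, and \citet{CFHQRX24} use its reciprocal, the fractional covering number. The work closest to ours is \citet{HW26}. They let $\M$ contain \emph{all} $[0,1]$-valued reward models with mean in $\F$. They prove that oblivious learnability, adaptive learnability, and positivity of $\gamma_{\co(\F),\alpha}$ for all $\alpha$ are equivalent, where $\co$ denotes finite mixtures. Their necessity proof needs the adversary to produce Bernoulli rewards. Without noise, even the stochastic problem behaves quite differently \citep{HY23,BPDS25}. Bounds based on the decision-estimation coefficient \citep{FRSS22,CR25} allow general observations, but the upper bounds carry a cardinality or covering term. Both $|\Pi|$ and the fractional covering number can be infinite for a learnable class (Example~\ref{ex:chain}).

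We answer the question by giving the maximin volume several rounds in which to find one good arm.

\begin{definition}[Sequential maximin volume]
Let $\mathfrak A\in\{\obl,\ad\}$ denote the oblivious or the adaptive adversaries, here allowed to play models from $\co(\M)$. Define
\[
\gamma^{\mathfrak A}_{n,\alpha}(\M)=\sup_A\ \inf_{\pi^*\in\Pi}\ \inf_{\mathrm{Adv}\in\mathfrak A}\
\PP\big(\exists t\le n:\ f_t(\pi^*)-f_t(\pi_t)\le\alpha\big),
\]
where $A$ ranges over $n$-round strategies. A round satisfying the inequality is called a \emph{hit}.
\end{definition}

A one-round strategy is a distribution over arms. Letting $f(\pi^*)$ increase to $\sup f$ therefore gives
\begin{equation}\label{eq:order}
\gamma_{\co(\F),\alpha}=\gamma^{\ad}_{1,\alpha}(\M)\le\gamma^{\ad}_{n,\alpha}(\M)\le\gamma^{\obl}_{n,\alpha}(\M).
\end{equation}
Positive volume asks for just one good round, with a probability that may be tiny, against an arm fixed in advance. Our main theorem shows that this is enough for sublinear regret against the best arm in hindsight.

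\begin{theorem}[Characterization of learnability]\label{thm:main}
For every model class $\M$ and each $\mathfrak A\in\{\obl,\ad\}$, these conditions are equivalent:
\begin{itemize}
\item for every $\alpha\in(0,1)$ there is an $n$ with $\gamma^{\mathfrak A}_{n,\alpha}(\M)>0$;
\item $\M$ is learnable against $\mathfrak A$.
\end{itemize}
\end{theorem}

Under arbitrary bounded noise, the first condition reduces to its one-round case, which recovers the theorem of \citet{HW26} (Corollary~\ref{cor:blur}). We show that convexity can take the place of noise in this reduction.

\begin{theorem}[Convex classes need no noise]\label{thm:convex}
Let $\F$ be convex. More generally, let $\F=\{\sigma\circ g:g\in\G\}$ for a convex class $\G$ of $[0,1]$-valued functions and a continuous $\sigma:[0,1]\to[0,1]$. In the noise-free setting, these conditions are equivalent:
\begin{itemize}
\item $\gamma_{\co(\F),\alpha}>0$ for every $\alpha\in(0,1)$;
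\item the class is learnable against oblivious adversaries;
\item the class is learnable against adaptive adversaries.
\end{itemize}
\end{theorem}

In general, however, Theorem~\ref{thm:main} needs both of its volumes.

\begin{theorem}[Separation]\label{thm:sep}
There is a countable noise-free class on a countable arm space that is learnable against oblivious adversaries, yet has $R_A(T)\ge T/2$ against adaptive adversaries for every $A$ and $T$.
\end{theorem}

Against oblivious adversaries, we split time into blocks and run many copies of a strategy witnessing positive volume. An adaptive adversary can react to each copy, and can also decide late which arm will be best. To handle this, our algorithm grows a random tree of histories of the witness and attaches a bounded set of meta-arms to each node. The analysis replaces the best arm in hindsight by a bounded number of random arms, each drawn before the blocks in which it is used.

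Section~\ref{sec:ex} gives examples and proves Theorem~\ref{thm:sep}. Sections~\ref{sec:obl} and~\ref{sec:ad} prove Theorem~\ref{thm:main}, Section~\ref{sec:convex} proves Theorem~\ref{thm:convex}, and Section~\ref{sec:end} lists open problems. Throughout, $\Pi$ and $\mathcal O$ are standard Borel and all models are Borel. Adaptive sufficiency with $n\ge2$ also uses the customary assumption that $\F$ has a Borel parametrization. Appendix~\ref{app:meas} states these conventions precisely. We write $q[f]=\E_{\pi\sim q}f(\pi)$.

\section{Example}\label{sec:ex}

Both examples are noise-free. They encode information in reward values, a device familiar from stochastic bandits \citep{AKS11,HY23,BPDS25}.

There are three disjoint kinds of arms. The \emph{safe arm} always pays $1/2$. Each function pays $1$ at one \emph{target} and $0$ at the other targets. A \emph{message arm} pays either $0$ or a code $\langle x\rangle$, where $x\mapsto\langle x\rangle$ is a fixed injection of the finite integer sequences into $(0,1/2]$. Thus the safe arm is a hit unless $\pi^*$ is a target and the current mixture gives weight more than $1/2$ to functions with that target.

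\begin{example}[No fixed number of rounds suffices]\label{ex:chain}
Fix $k\ge1$. The targets are the sequences $\theta\in\mathbb N^k$, and the message arms are the sequences of length less than $k$. The function $f_\theta$ pays $\langle\theta_{j+1}\rangle$ at $(\theta_1,\dots,\theta_j)$ for $0\le j<k$, and $0$ at the other message arms.

Consider the search that reads the coordinates in turn and then plays the resulting target. In each round, take the next search step with probability $1/2$, and otherwise play the safe arm. Whatever mixture is played, with probability at least $1/4$ this either hits or correctly reads the next coordinate of $\pi^*$. Hence $\gamma^{\ad}_{k+1,\alpha}\ge4^{-(k+1)}$, and the class is learnable against adaptive adversaries.

On the other hand, $\gamma^{\obl}_{k,\alpha}=0$ for $\alpha<1/2$. Draw $\theta$ uniformly from $[N]^k$, set $\pi^*=\theta$, and always play $f_\theta$. Call a round lucky if its arm is a prefix of $\theta$, possibly all of $\theta$, that is longer than the part revealed so far. Other rounds reveal at most one coordinate, so a hit within $k$ rounds requires a lucky round. Up to the first lucky round, the run agrees with one in which every sequence longer than the revealed part pays $0$. In that run the unrevealed coordinates remain uniform. So the hit probability is at most $k/N$, and $N$ is arbitrary.
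\end{example}

\begin{example}[Oblivious versus adaptive separation]\label{ex:jam}
The targets are the elements of $\bigcup_N[N]^N$. The message arms are a start arm, keys $a\in\mathbb N$, and doors $(a,c)\in\mathbb N^2$. For $\theta\in[N]^N$ and $J\subseteq[N]$ with $|J|\le N/2$, the function $f_{\theta,J}$ has target $\theta$ and pays
\[
\langle N\rangle\ \text{at the start arm},\qquad
\langle\theta_a\rangle\ \text{at key }a\in[N],\qquad
\langle\theta\rangle\ \text{at door }(a,\theta_a)\text{ for }a\in[N]\setminus J.
\]
All other message arms pay $0$.

Against an oblivious adversary, toss a fair coin. On heads, play the safe arm four times. On tails, read $N$, read a uniformly random key $a\in[N]$, try the corresponding door, and play the target it reveals. If heads yields no hit, every mixture gives weight more than $1/2$ to target $\pi^*$. The functions drawn in the first three rounds are independent of each other and of $a$. They all have target $\pi^*$ with probability at least $1/8$, and then the door opens with probability at least $1/2$. Thus $\gamma^{\obl}_{4,\alpha}\ge1/32$ for all $\alpha$, and Theorem~\ref{thm:main} gives learnability.

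An adaptive adversary draws $\theta$ uniformly from $[N]^N$, with $N\ge2T$. She plays $f_{\theta,J_t}$, where $J_t$ is the set of keys in $[N]$ pulled before round $t$. Call round $t$ lucky if its arm is $\theta$ or a door $(a,\theta_a)$ with $a\in[N]\setminus J_t$. Up to the first lucky round, the run agrees with one in which all doors and targets pay $0$. In that run, the coordinates outside $J_t$ remain uniform, so each round is lucky with probability at most $1/N$. The regret is always nonnegative, and is at least $T/2$ if no round is lucky. Hence $R_A(T)\ge(1-T/N)T/2$. Letting $N\to\infty$ proves Theorem~\ref{thm:sep}.
\end{example}

\section{Learnability against oblivious adversaries}\label{sec:obl}

An oblivious adversary fixes $M_1,\dots,M_T$ before play begins. We first prove sufficiency against such adversaries, and then prove necessity for both types.

Our algorithms use $B$ blocks of length $L=\lfloor T/B\rfloor$ and play arbitrarily in the fewer than $B$ remaining rounds. Let $\bar M_b\in\co(\M)$ be the average of the models in block $b$, and let $\bar f_b$ be its mean reward function. Within each block we run Exp3-IX, whose regret on at most $K$ arms is at most $\Reg(K,L)=o(L)$ (Lemma~\ref{lem:exp3}). All parameters except $L$ stay fixed as $T\to\infty$. It suffices to achieve regret $O(\alpha)T+o(T)$ for each $\alpha$.

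Pulling an arm in a uniformly random round of block $b$ simulates one query to $\bar M_b$. We use such queries to run the witness on every subsequence of $n$ blocks. Enumerating subsequences is an idea from agnostic online learning \citep{BPS09,HMRST23}.

\begin{algo}[Learning against oblivious adversaries]\label{alg:obl}
The input is an $n$-round strategy $A_0$ with hit probability at least $\delta>0$ at scale $\alpha$. Choose integers $B\ge n/\alpha$ and $m$ with $2^Be^{-m\delta}\le\alpha$. Create $m$ independent copies of $A_0$ for each $n$-element set $I\subseteq[B]$, giving $K=m\binom Bn$ copies. In block $b$:
\begin{enumerate}
\item Every copy whose set contains $b$ proposes its next arm and reserves an independent uniformly random round of the block.
\item In a reserved round, play the proposed arm and pass the observation to its copy. If reservations collide, serve one copy and give the others an arbitrary observation.
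\item Run a fresh Exp3-IX on the proposed arms. Follow it in unreserved rounds, and feed it reward $0$ in reserved rounds.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:oblsuff}
If for every $\alpha\in(0,1)$ some $n$ satisfies $\gamma^{\obl}_{n,\alpha}(\M)>0$, then $\M$ is learnable against oblivious adversaries.
\end{theorem}

\begin{proof}
Fix the model sequence and an arm $\pi^*$. Let $V_b$ be the maximum of $\bar f_b$ over the arms proposed in block $b$. Call the block bad if $\bar f_b(\pi^*)>V_b+\alpha$.

Consider an ideal run in which colliding copies each receive a correctly distributed, independent observation. It can be coupled to agree with the real run unless a collision occurs, which has probability at most $BK^2/L$. In the ideal run the copies are independent, and a copy with set $I$ faces the fixed sequence $(\bar M_b)_{b\in I}$. If every block in $I$ is bad, none of these $m$ copies hits. A union bound over $I$ shows that, in the real run,
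\[
\PP(\text{at least $n$ blocks are bad})\le 2^Be^{-m\delta}+BK^2/L\le\alpha+o(1).
\]
Consequently,
\[
\sum_b\E[\bar f_b(\pi^*)-V_b]\le\alpha B+n+B(\alpha+o(1))\le3\alpha B+o(1).
\]
Apply Lemma~\ref{lem:exp3} conditionally on the proposals and reservations. The expected reward in block $b$ is at least $L\,\E V_b-K-\Reg(K,L)$. The expected regret against $\pi^*$ is therefore at most $3\alpha T+o(T)$, uniformly over $\pi^*$ and the sequence. Since $\sum_tf_t(\pi^*)$ is deterministic, we may take the supremum over $\pi^*$.
\end{proof}

\begin{theorem}\label{thm:nec}
If $\M$ is learnable against $\mathfrak A\in\{\obl,\ad\}$, then for every $\alpha\in(0,1)$ some $n$ satisfies $\gamma^{\mathfrak A}_{n,\alpha}(\M)\ge\alpha/4$.
\end{theorem}

\begin{proof}
Choose $n$ and $A$ with $R_A(n)\le\alpha n/2$. An adversary playing mixtures can be simulated by an adversary of the same type who draws a component of each mixture. Given the past and the mixture, this draw is independent of $\pi_t$. Hence, for every fixed $\pi^*$, the sum $D=\sum_{t\le n}(f_t(\pi^*)-f_t(\pi_t))$ computed with the mixtures satisfies
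\begin{equation}\label{eq:mix}
\E D\le R_A(n).
\end{equation}
We always have $D\ge-n$, and $D>\alpha n$ if there is no hit. The hit probability $P$ thus satisfies $(1-P)\alpha-P\le\alpha/2$, which gives $P\ge\alpha/4$.
\end{proof}

\section{Learnability against adaptive adversaries}\label{sec:ad}

An adaptive adversary chooses $M_t$ after seeing the previous arms and observations. Following \citet{HW26}, we defend against her by using distributions as meta-arms. Their distribution covers need not be finite here, as Example~\ref{ex:chain} shows. Instead, we construct a finite cover relative to any given distribution over arms.

The construction uses a full-information learner with a mistake bound. The following notion is the learner's side of the game behind the sequential minimax dimension of \citet{RST23}.

\begin{definition}[Predictor]
An $(\varepsilon,d)$-predictor assigns a distribution $q(s)\in\Delta(\Pi)$ to each sequence $s$ of fewer than $d$ models from $\co(\M)$, in such a way that no arm $\pi$ and sequence $M_1,\dots,M_d$ satisfy
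\[
f^{M_j}(\pi)>q(M_1,\dots,M_{j-1})[f^{M_j}]+\varepsilon\qquad\text{for all }j\le d.
\]
\end{definition}

\begin{lemma}\label{lem:pred}
If $\M$ is learnable against oblivious adversaries, then for each $\varepsilon>0$ it has an $(\varepsilon,d)$-predictor for some $d$.
\end{lemma}

\begin{proof}
Choose $d$ and $A$ with $R_A(d)\le\varepsilon d$. Let $q(M_1,\dots,M_{j-1})$ be the marginal law of the $j$th arm of $A$ after it faces these models. If all $d$ inequalities held, their sum would contradict~\eqref{eq:mix}.
\end{proof}

\begin{lemma}[Relative cover]\label{lem:cover}
Let $q$ be an $(\varepsilon,d)$-predictor, $p\in\Delta(\Pi)$, and $\kappa\in(0,1)$. There are a set $\I(p)$ of at most $2^{d/\kappa}$ values of $q$ and a measurable map $\pi\mapsto q_\pi\in\I(p)$ such that
\[
p\{\pi:f(\pi)>q_\pi[f]+\varepsilon\}<\kappa\qquad\text{for all }f\in\co(\F).
\]
\end{lemma}

\begin{proof}
Give each arm $\pi$ a sequence $s(\pi)$, initially empty. While there is an $M\in\co(\M)$ for which
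\[
\{\pi:f^M(\pi)>q(s(\pi))[f^M]+\varepsilon\}
\]
has $p$-mass at least $\kappa$, choose one and append it to the sequence of every arm in this set. By the predictor property, no sequence ever reaches length $d$. Each step raises the $p$-average length by at least $\kappa$, so there are at most $d/\kappa$ steps. At termination set $q_\pi=q(s(\pi))$. Every $s(\pi)$ is a subsequence of the chosen models, so there are at most $2^{d/\kappa}$ values.
\end{proof}

Now fix $\alpha$, an $(\alpha,d)$-predictor $q$, and an $n$-round strategy $A_0$ with hit probability at least $\delta>0$ at scale $\alpha$ against adaptive adversaries. For a history $h$ of $|h|<n$ arm--observation pairs, let $p_h$ be the law of the next arm of $A_0$. Set $\kappa=\delta/(4n)$, and choose integers $B,m,K$, in that order, so that
\begin{equation}\label{eq:par}
d(n+1)\le\alpha B,\qquad B2^Be^{-m\kappa}\le\alpha,\qquad(1+m)^B\le\alpha K.
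\end{equation}
We take $T$ large enough that $L\ge mK$.

\begin{algo}[Learning against adaptive adversaries]\label{alg:ad}
Keep a list of histories, with repetitions allowed, initially holding only the empty history. Let $\N_b$ be the list at the start of block $b$. If $|\N_b|>K$, freeze the list and play arbitrarily from then on. Otherwise call the block \emph{active}, and start a fresh Exp3-IX on the meta-arms $\I_b=\bigcup_{h\in\N_b}\I(p_h)$. In each round, independently of the choice made by Exp3-IX:
\begin{enumerate}
\item With probability $m|\N_b|/L$, choose $h\in\N_b$ uniformly, play $\pi\sim p_h$, and observe $o$. If $|h|<n-1$, add the \emph{child} $(h,\pi,o)$ to the list for later blocks. Feed reward $0$ to Exp3-IX.
\item Otherwise, play a fresh sample from the chosen meta-arm and feed its reward to Exp3-IX.
\end{enumerate}
\end{algo}

Fix an adversary. Put $V_b=\max_{q'\in\I_b}q'[\bar f_b]$ for active blocks and $V_b=0$ for the others. An active block is \emph{bad for} $\pi'$ if $\bar f_b(\pi')>V_b+2\alpha$. We first bound the number of bad blocks for an arm chosen before those blocks begin.

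\begin{lemma}\label{lem:tree}
Fix $a\in\{0,\dots,B\}$. Let $\pi'$ be drawn after block $a$, from a distribution determined by the play so far, and hidden from both players. The probability that at least $n$ blocks $b>a$ are bad for $\pi'$ is at most $Be^{-m\kappa}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a value function.} We measure each history by the hit probability that $A_0$ can still guarantee from it. To keep this quantity measurable, we use an essential infimum over the mixtures that occur in the game.

Let $\xi_b$ be the tuple of parameters of the models in block $b$, and write $M_{\xi_b}=\bar M_b$. Consider the finite measure
\[
\nu(E)=\E\sum_{\text{active }b>a}\ \sum_{h\in\N_b}\mathbf 1\{(\pi',h,\xi_b)\in E\}.
\]
Let $\mu(\cdot\mid\pi^*,h)$ be a regular conditional distribution of its third coordinate given the first two. Set $v(\pi^*,h)=0$ when $|h|=n$. For shorter histories, define recursively
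\begin{align*}
Q(\pi^*,h,\xi)&=\E_{\pi\sim p_h,\ o\sim M_\xi(\pi)}
\max\Big\{\mathbf 1\{f^{M_\xi}(\pi^*)-f^{M_\xi}(\pi)\le\alpha\},\ v\big(\pi^*,(h,\pi,o)\big)\Big\},\\
v(\pi^*,h)&=\operatorname*{ess\,inf}_{\xi\sim\mu(\cdot\mid\pi^*,h)}Q(\pi^*,h,\xi).
\end{align*}
The set $\{Q<v\}$ is $\nu$-null. Thus, almost surely,
\begin{equation}\label{eq:bellman}
v(\pi',h)\le Q(\pi',h,\xi_b)\qquad\text{for all active }b>a\text{ and }h\in\N_b.
\end{equation}

We also have $v(\pi^*,\emptyset)\ge\delta$ for every $\pi^*$. Indeed, fix $\eta>0$. At history $h$, an adversary in the $n$-round game can draw $\xi$ from $\mu(\cdot\mid\pi^*,h)$ conditioned on the positive-probability event $Q<v+\eta$, and play $M_\xi$. By backward induction, the hit probability of $A_0$ against her is at most $v(\pi^*,\emptyset)+n\eta$. It is also at least $\delta$, and $\eta$ is arbitrary.

\emph{Step 2: bad blocks allow progress.} Call $h$ \emph{live} if $v(\pi',h)\ge\delta-2\kappa|h|$. The empty history is live. No history of length $n$ is live, since $\delta-2\kappa n>0$.

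For an active block $b>a$, let $h_b$ be the first live history of maximum length in $\N_b$. Given $\pi'$, it is determined at the start of the block. For each round $t$ of the block, put
\[
\lambda_t=\PP_{\pi\sim p_{h_b},\ o\sim M_t(\pi)}\big((h_b,\pi,o)\text{ is live}\big),
\]
and let $\bar\lambda_b$ be the average of these numbers. A live child has value at most $1$, and any other child has value below $\delta-2\kappa(|h_b|+1)$. By~\eqref{eq:bellman},
\[
\delta-2\kappa|h_b|\ \le\ p_{h_b}\{\pi:\bar f_b(\pi)\ge\bar f_b(\pi')-\alpha\}+\bar\lambda_b+\delta-2\kappa(|h_b|+1).
\]
If the block is bad, every arm in the displayed set has $\bar f_b(\pi)>V_b+\alpha$. Since $\I(p_{h_b})\subseteq\I_b$, Lemma~\ref{lem:cover} shows that the set has mass less than $\kappa$. Hence $\bar\lambda_b>\kappa$ in every bad block $b>a$, almost surely.

\emph{Step 3: progress is likely.} Given $\pi'$, the past, and $M_t$, round $t$ creates a live child of $h_b$ with probability $m\lambda_t/L$. Since $(1-x)e^x\le1$, the process
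\[
\mathbf 1\{\text{no live child of $h_b$ is created in block $b$ through round }t\}\cdot
\exp\Big(\frac mL\sum_{s\le t,\ s\text{ in block }b}\lambda_s\Big)
\]
is a supermartingale starting at $1$. By Markov's inequality, the probability that $\bar\lambda_b>\kappa$ and no such child is created is at most $e^{-m\kappa}$.

Outside an event of probability $Be^{-m\kappa}$, every bad block after $a$ therefore increases the maximum length of a live history in the list. This length lies between $0$ and $n-1$, so there are at most $n-1$ such blocks.
\end{proof}

\begin{theorem}\label{thm:adsuff}
If for every $\alpha\in(0,1)$ some $n$ satisfies $\gamma^{\ad}_{n,\alpha}(\M)>0$, then $\M$ is learnable against adaptive adversaries.
\end{theorem}

\begin{proof}
By~\eqref{eq:order}, Theorem~\ref{thm:oblsuff} and Lemma~\ref{lem:pred}, the predictor required by Algorithm~\ref{alg:ad} exists. We use it again to handle the best arm in hindsight.

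For $I\subseteq[B]$ with $|I|<d$, let $q_I=q((\bar M_b)_{b\in I})$, with the blocks in increasing order. Taking $\max\emptyset=0$, define
\[
X_I=q_I\{\pi':\text{at least $n$ blocks }b>\max I\text{ are bad for }\pi'\}.
\]
A hidden sample $\pi'\sim q_I$ drawn after block $\max I$ does not affect the play. Its law given the entire game is thus still $q_I$, and Lemma~\ref{lem:tree} gives $\E X_I\le Be^{-m\kappa}$. On the event that all blocks are active, convexity of the positive part gives
\begin{equation}\label{eq:segment}
\sum_{b>\max I}\big(q_I[\bar f_b]-V_b-2\alpha\big)_+
\le\int\sum_{b>\max I}\big(\bar f_b(\pi')-V_b-2\alpha\big)_+\,q_I(d\pi')
\le n+BX_I.
\end{equation}

Fix an outcome in this event and any arm $\pi^*$. Start with $I=\emptyset$ and scan the blocks in order, adding $b$ to $I$ whenever $\bar f_b(\pi^*)>q_I[\bar f_b]+\alpha$. By the predictor property, fewer than $d$ blocks are added, so at most $d$ sets $I$ occur. Each block that is not added satisfies, for the current $I$,
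\[
\bar f_b(\pi^*)-V_b\le3\alpha+\big(q_I[\bar f_b]-V_b-2\alpha\big)_+.
\]
Summing and using~\eqref{eq:segment}, we obtain
\[
\sup_{\pi^*}\sum_b\big(\bar f_b(\pi^*)-V_b\big)\le3\alpha B+d(n+1)+B\sum_{|I|<d}X_I.
\]
The left side is at most $B$ on every outcome. Since $\E|\N_{b+1}|\le(1+m)\E|\N_b|$ and the list never shrinks, some block is inactive with probability at most $(1+m)^B/K$. By~\eqref{eq:par},
\[
\E\sup_{\pi^*}\sum_b\big(\bar f_b(\pi^*)-V_b\big)\le6\alpha B.
\]

Finally, in an active block, the reward fed to Exp3-IX for meta-arm $q'$ has conditional mean $(1-m|\N_b|/L)\,q'[f_t]$, and it never exceeds the reward earned. By Lemma~\ref{lem:exp3}, the expected reward in block $b$ is at least $L\,\E V_b-mK-\Reg(K2^{d/\kappa},L)$. Therefore
\[
R_A(T)\le6\alpha T+B\big(1+mK+\Reg(K2^{d/\kappa},L)\big)=6\alpha T+o(T).\qedhere
\]
\end{proof}

Theorems~\ref{thm:oblsuff}, \ref{thm:nec} and~\ref{thm:adsuff} together prove Theorem~\ref{thm:main}.

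\paragraph{Quantitative bound}
\citet{HW26} call a set of distributions an $(\alpha,\beta)$-distribution cover of $\co(\F)$ if, for each $f\in\co(\F)$, one of them gives mass at least $1-\beta$ to the $\alpha$-optimal arms. With $\Gamma=\gamma_{\co(\F),\alpha\beta/8}$, they obtain a cover of size $\exp(8\log(2/\Gamma)/(\beta\Gamma))$ and ask for the tight relationship. Averaging the members of a cover shows that its size is at least $(1-\beta)/\gamma_{\co(\F),\alpha}$. Lemma~\ref{lem:cover} yields a polynomial upper bound.

\begin{theorem}\label{thm:poly}
Let $\alpha,\beta\in(0,1)$ and suppose $\Gamma>0$. Then $\co(\F)$ has an $(\alpha,\beta)$-distribution cover of size
$O\big((\alpha\beta\Gamma)^{-2}\log^2(8/(\alpha\beta\Gamma))\big)$.
\end{theorem}

\begin{proof}
Put $\rho=\alpha\beta/8$, $\delta=\Gamma/2$ and $\ell_f=\sup f-f$. Choose $p$ with $p(\ell_f\le\rho)\ge\delta$ for all $f\in\co(\F)$. Let $\mathcal W$ be the set of probability densities with respect to $p$ that are bounded by $1/\delta$. It is a closed convex subset of the ball of radius $\delta^{-1/2}$ in $L^2(p)$.

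On any sequence $f_1,\dots,f_d\in\co(\F)$, online gradient ascent over $\mathcal W$ has regret $O(\sqrt{d/\delta})$ (Lemma~\ref{lem:ogd}). Moreover, $\mathcal W$ contains the density of $p$ conditioned on the $\rho$-optimal arms of $\frac1d\sum_jf_j$. For large $d$, this algorithm is therefore a $(2\rho,d)$-predictor with values in $\mathcal W$. Apply Lemma~\ref{lem:cover} with $\kappa=\delta/2$, and let $w_\pi$ be the density of $q_\pi$. Then
\[
p\{\pi:\langle w_\pi,\ell_f\rangle\le3\rho\}\ge\delta/2\qquad\text{for all }f\in\co(\F).
\]

Draw $\pi_1,\dots,\pi_m$ independently from $p$. Suppose that none of $q_{\pi_1},\dots,q_{\pi_m}$ covers some $f$. Then $\langle w_{\pi_i},\ell_f\rangle>\alpha\beta=8\rho$ for all $i$. The vector $u=\ell_f-4\rho$ has norm at most $1$ and satisfies $\langle w_{\pi_i},u\rangle>4\rho$ for all $i$, whereas $p\{\pi:\langle w_\pi,u\rangle<0\}\ge\delta/2$. Apply Lemma~\ref{lem:margin} in the finite-dimensional span of the $w_\pi$. With probability at least $1/2$, such a $u$ can exist only if
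\[
\frac\delta2\le\frac cm\Big(\frac{\log^2m}{16\rho^2\delta}+1\Big).
\]
This fails when $m$ is a large enough constant multiple of $(\rho\Gamma)^{-2}\log^2(1/(\rho\Gamma))$. Some sample of that size thus gives a cover.
\end{proof}

\section{Learnability with noise or convexity}\label{sec:convex}

We now give a condition under which extra rounds do not change the criterion. The necessity proofs of \citet{HW25,HW26} answer the learner with coin flips. We extend this idea to reference answers that depend on the learner's distribution, and we allow the adversary to perturb the reward function slightly.

\begin{definition}[Blurred class]
A class $\M$ is \emph{blurred} if, for every $p\in\Delta(\Pi)$ and $\varepsilon>0$, there are a model $M^0$, not necessarily in $\M$, and a constant $C\ge1$ with the following property. For each $f\in\F$ there is a random model $M\in\M$ such that $\|f^M-f\|_\infty\le\varepsilon$ always, and the average kernel of $M$ is a sum $P'+P''$ of nonnegative kernels with
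\[
P'(\pi)\le C\,M^0(\pi)\ \text{ for all }\pi,\qquad\int P''(\pi)(\mathcal O)\,p(d\pi)\le\varepsilon.
\]
\end{definition}

By taking mixtures, the same property holds for $f\in\co(\F)$, with $M\in\co(\M)$.

\begin{lemma}\label{lem:collapse}
If $\M$ is blurred and $\gamma^{\obl}_{n,\alpha}(\M)>0$, then $\gamma_{\co(\F),4\alpha}>0$.
\end{lemma}

\begin{proof}
Let $A_0$ have hit probability at least $\delta>0$. We define reference models $M^0_t$ and constants $C_t$ inductively. Let $p_t$ be the law of the $t$th arm of $A_0$ after it faces $M^0_1,\dots,M^0_{t-1}$. Put $D_t=\prod_{s<t}C_s$ and $\varepsilon_t=\min\{\alpha,\delta/(2nD_t)\}$. Obtain $M^0_t$ and $C_t$ by applying the definition to $(p_t,\varepsilon_t)$. None of these choices depends on a reward function.

Fix $f\in\co(\F)$ and an $\alpha$-optimal arm $\pi^*$ for $f$. Let $S$ be the set of its $4\alpha$-optimal arms. Draw the random models supplied for $f$ independently for $t=1,\dots,n$, and run $A_0$ against them. Every realized sequence gives hit probability at least $\delta$. Since $\|f_t-f\|_\infty\le\alpha$, a hit implies $\pi_t\in S$. Hence $A_0$ visits $S$ with probability at least $\delta$.

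By independence, its history has the same law as if round $t$ were answered by the average kernel $P'_t+P''_t$. Generate the history this way, and call a round clean if its observation comes from $P'_t$. Multiplying the inequalities $P'_s\le C_sM^0_s$ shows that, for every measurable $E\subseteq\Pi$,
\[
\PP(\text{all rounds before $t$ are clean},\ \pi_t\in E)\le D_t\,p_t(E).
\]
In particular, round $t$ is the first unclean round with probability at most $D_t\varepsilon_t\le\delta/(2n)$. It follows that $\delta\le\delta/2+D_n\sum_tp_t(S)$. Thus $\frac1n\sum_tp_t$ gives $S$ mass at least $\delta/(2nD_n)$, whatever $f$ is.
\end{proof}

\begin{corollary}[One-round characterization]\label{cor:blur}
For a blurred class, oblivious learnability and adaptive learnability are each equivalent to the condition that $\gamma_{\co(\F),\alpha}>0$ for every $\alpha\in(0,1)$.
\end{corollary}

\begin{proof}
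The condition gives adaptive learnability by Theorem~\ref{thm:adsuff} with $n=1$. This implies oblivious learnability, which implies the condition by Theorem~\ref{thm:nec} and Lemma~\ref{lem:collapse}.
\end{proof}

A class containing the Bernoulli model of every $f\in\F$ is blurred: take $M^0\equiv\mathrm{Bernoulli}(1/2)$, $C=2$ and $P''=0$. So Corollary~\ref{cor:blur} contains the main theorem of \citet{HW26}. Together with the next lemma, it also proves Theorem~\ref{thm:convex}.

\begin{lemma}
The noise-free classes in Theorem~\ref{thm:convex} are blurred.
\end{lemma}

\begin{proof}
Fix $p$, $\varepsilon$ and $g_0\in\G$. We look for one direction in $\G$ that perturbs nearly all informative arms. Put $D(g)=\{\pi:g(\pi)\ne g_0(\pi)\}$ and $s=\sup_{g\in\G}p(D(g))$.

Let $g,g'\in\G$. At an arm in $D(g)\cup D(g')$, the equation $\lambda g+(1-\lambda)g'=g_0$ holds for at most one $\lambda$. The subsets of $D(g)\cup D(g')$ on which it holds are therefore disjoint as $\lambda$ varies, and one with $\lambda\in(0,1)$ is $p$-null. Convexity now gives $p(D(g)\cup D(g'))\le s$. Choosing $g_1$ with $p(D(g_1))\ge s-\varepsilon/2$, we obtain
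\[
p\big(D(g)\setminus D(g_1)\big)\le\varepsilon/2\qquad\text{for all }g\in\G.
\]
Choose $\tau\in(0,1)$ with $p(0<|g_1-g_0|<\tau)\le\varepsilon/2$. Choose $\eta\in(0,1)$ such that $|\sigma(x)-\sigma(y)|\le\varepsilon$ whenever $|x-y|\le\eta$.

Given $f=\sigma\circ g$, draw $U$ uniformly from $[0,1]$ and use the function $\sigma\circ g_U$, where
\[
g_U=(1-\eta)g+\eta\big(Ug_1+(1-U)g_0\big)\in\G.
\]
It is uniformly within $\varepsilon$ of $f$. If $|g_1(\pi)-g_0(\pi)|\ge\tau$, then $g_U(\pi)$ is uniform on a subinterval of $[0,1]$ of length at least $\eta\tau$. If $\pi\notin D(g)\cup D(g_1)$, then $g_U(\pi)=g_0(\pi)$. In both cases, the law of $g_U(\pi)$ is at most $C=2/(\eta\tau)$ times the equal mixture of $\mathrm{Uniform}[0,1]$ and the point mass at $g_0(\pi)$.

Let $M^0(\pi)$ be the image of this mixture under $\sigma$. Neither $M^0$ nor $C$ depends on $f$. Assign the average kernel to $P'$ on these two kinds of arms, and to $P''$ on the remaining arms, which have $p$-mass at most $\varepsilon$.
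\end{proof}

\paragraph{Remarks on the role of convexity}
Passing the rewards through a fixed mean-preserving noise channel keeps a class blurred, since we can apply the channel to $P'$, $P''$ and $M^0$. Theorem~\ref{thm:convex} therefore holds under every such channel. Its assumption on $\F$ cannot be dropped. The class in Example~\ref{ex:chain} is learnable without noise, but its convex hull is not, by~\eqref{eq:order} and Theorem~\ref{thm:convex}. Hence no criterion depending only on $\co(\F)$ characterizes noise-free learnability.

\section{Conclusion and Open Problems}\label{sec:end}

The sequential maximin volume characterizes adversarial bandit learnability under every noise model. It reduces to the criterion of \citet{HW26} under Bernoulli noise or convexity, and in general it distinguishes oblivious from adaptive adversaries. The characterization is qualitative: the volume is the value of a finite-horizon game, and we make no claim that our algorithms have optimal rates. Two questions remain.
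\begin{itemize}
\item What is the best possible bound, in terms of $n$, $\alpha$ and the volumes, on the horizon needed to reach average regret $O(\alpha)$?
\item Can the nearly quadratic dependence on $1/\Gamma$ in Theorem~\ref{thm:poly} be made nearly linear?
\end{itemize}

\appendix

\section{Auxiliary Lemmas}

Below, $c$ denotes an absolute constant. The first lemma is the form for conditional means that is also used by \citet{HW26}. The other two are needed only for Theorem~\ref{thm:poly}.

\begin{lemma}[Consequence of Theorem 1 of \citealp{Neu15}]\label{lem:exp3}
Consider at most $K$ arms whose means $\mu_{t,i}\in[0,1]$ are chosen adaptively before each round. Suppose the chosen arm $i_t$ returns $y_t\in[0,1]$ with conditional mean $\mu_{t,i_t}$. Then Exp3-IX, tuned for $L$ rounds, satisfies
\[
\E\Big[\max_i\sum_{t\le L}\mu_{t,i}-\sum_{t\le L}y_t\Big]\le\Reg(K,L):=c\sqrt{KL\log(2K)}.
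\]
\end{lemma}

\begin{lemma}[\citealp{Z03}]\label{lem:ogd}
On a closed convex subset of a Hilbert ball of radius $R$, projected online gradient ascent has regret at most $cR\sqrt d$ on any $d$ linear rewards of norm at most $1$.
\end{lemma}

\begin{lemma}[Margin bound, \citealp{BST99}]\label{lem:margin}
Let $x,x_1,\dots,x_m$ be i.i.d.\ in a Euclidean ball of radius $R$ about the origin, with $m\ge2$, and let $\theta>0$. With probability at least $1/2$ over the sample, every $u$ with $\|u\|\le1$ and $\min_i\langle u,x_i\rangle\ge\theta$ satisfies
\[
\PP_x(\langle u,x\rangle<0)\le\frac cm\Big(\frac{R^2}{\theta^2}\log^2m+1\Big).
\]
\end{lemma}

\section{Measurability}\label{app:meas}

Strategies are universally measurable kernels. Such kernels are closed under composition and integration; this and the other facts used here are in \citet[Chapter~7]{BS78}. A learner with private randomness can be replaced by the conditional laws $p_h$ of its next arm given the observed history, without changing the law of the game.

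A \emph{Borel family} is a collection $(M_\xi)_{\xi\in\Xi}\subseteq\M$ with $\Xi$ standard Borel and $(\xi,\pi)\mapsto M_\xi(\pi)$ Borel. Each adversary, and each random model, may use its own Borel family. An adversary selects parameters by kernels of the past, and specifies a mixture by finitely many parameters and weights. The supremum in the regret is then upper semianalytic, hence universally measurable. The essential infimum in Lemma~\ref{lem:tree} is universally measurable because $v<c$ holds exactly when $\{Q<c\}$ has positive conditional mass.

We say that $\F$ has a \emph{Borel parametrization} if a single Borel family realizes every $f\in\F$. This is the analogue of the assumption in \citet{BHMVY21}, and it holds for every countable class. We use it only to make the cover $\I(p_h)$ in Algorithm~\ref{alg:ad} depend measurably on $h$, as follows.

In Lemma~\ref{lem:cover}, choose the mixtures from that family. The condition for a new mixture to be admissible is jointly Borel in its parameters, in $p$, in the earlier parameters, and in the finitely many current values of the predictor. By the Jankov--von Neumann theorem, the projection of a Borel relation is analytic and admits a universally measurable selector. Both the stopping decision and the next mixture can therefore be chosen universally measurably. The predictor of Lemma~\ref{lem:pred} is universally measurable in the parameters, and the number of steps is bounded. Hence $p\mapsto\I(p)$ is universally measurable.

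When $n=1$, only one cover is ever used, so no selection is needed. Thus Corollary~\ref{cor:blur} and Theorem~\ref{thm:convex} hold without a Borel parametrization, as do Theorems~\ref{thm:oblsuff}, \ref{thm:nec} and~\ref{thm:poly}.

\end{document}
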